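\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Instability thresholds for small inhomogeneities in delayed neural fields and sharp lower bounds for their finite element error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a space-time finite element method (dGcG-FEM), Polner, van der Vegt and van Gils observed that a stable neural field starts to oscillate when its connectivity is multiplied by $1+\omega$ within one element. We determine the value of $\omega$ at which the rest state loses linear stability, assuming that the modified set $E$ is small, the kernel is inhibitory at zero distance and the unmodified field is stable. If the delay has a positive constant part, the critical value of $\omega|E|$ tends to an explicit constant, and periodic solutions bifurcate supercritically. The dGcG-FEM misses this constant. For linear elements on uniform meshes in $d$ dimensions, with $E$ an element away from the boundary, the computed threshold is too large by a factor that tends to $(1+1/\sqrt3)^d$. We find this factor for every degree and prove that no refining sequence of tensor product meshes does better on all of its elements. If the delay has no constant part, the threshold for a cube of diameter $\eps$ has order $\eps^{-d-1}$ when $d\ge2$. When $d=1$ it is infinite, under a local convexity and monotonicity condition on the kernel.

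\medskip
\noindent\textit{Key words.} Neural fields, transmission delays, Hopf bifurcation, space-time finite element methods, lower bounds

\medskip
\noindent\textit{AMS subject classifications.} 65M60, 65P30, 65R20, 34K18, 92C20
\end{abstract}

\section{Introduction}
This work is motivated by the last experiment of Polner, van der Vegt and van Gils \cite{PVG}. They discretize delayed neural fields with basis functions that are discontinuous in time and continuous in space (dGcG-FEM), and they present the treatment of local inhomogeneities as an advantage of this method. In their experiment the connectivity is multiplied by $1+\omega$ in a single element, and a field that would otherwise come to rest becomes periodic. They leave open the bifurcation analysis in $\omega$ and in the steepness $\sigma$ of the firing rate. Their a-priori error estimate assumes a continuous kernel and a smooth solution, so it does not cover this experiment.

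Bifurcations of delayed neural fields with continuous kernels are analyzed in \cite{vG}, \cite{Spek}. The closest work on inhomogeneities that we know of is \cite{JK}, \cite{QJ}, where a connection between two distant points is added to a homogeneous field. Error bounds for general projection methods, for a fixed kernel and without delay, are proved in \cite{Av}. To our knowledge, neither the threshold for an inhomogeneity of the size of an element nor its discretization error has been determined.

Here we determine both, for a stable field whose kernel is inhibitory at zero distance. Let $E$ be the modified set, $P$ the $L^2$-projection onto the spatial trial space, and $\omega_c$, $\omega_h$ the exact and the discrete threshold of linear stability. If the delay has a positive constant part, then $\omega_c|E|$ tends to an explicit constant as $E$ shrinks, and under refinement
\[
\frac{\omega_c}{\omega_h}=\frac{\|P1_E\|^2}{|E|}+o(1).
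\]
This resembles the classical relation between Galerkin eigenvalue errors and the approximation of eigenfunctions \cite{BO}. In our case the critical eigenfunction is close to $1_E$, so the error persists when $E$ shrinks with the mesh. For linear elements on uniform meshes, the threshold of an element away from the boundary is overestimated by a factor of about $1.58$, $2.49$ and $3.92$ in one, two and three dimensions. Every refining sequence of tensor product meshes has elements that are asymptotically at least as bad. We also give a sharp lower bound for arbitrary trial spaces that are chosen without knowing the position of $E$.

When the delay is the travel time alone, the answer depends on the dimension. On an interval, for the kernel of \cite{PVG}, no small inhomogeneity destabilizes a stable field, however large $\omega$ is. In dimension $d\ge2$ a cube of diameter $\eps$ does, at a threshold of order $\eps^{-d-1}$. For the same kernel, time steps much longer than $\eps$ overestimate this threshold by an unbounded factor, even if the trial space contains $1_E$.

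The article is organized as follows. Section \ref{s:model} introduces the model and reduces its characteristic equation to a scalar one. Section \ref{s:method} describes the discretization. The exact and discrete thresholds are found in Section \ref{s:threshold}, and the lower bounds for the error in Section \ref{s:lower}. Section \ref{s:pure} treats delays without a constant part.

\section{Neural fields with a local inhomogeneity}\label{s:model}
Let $\Omega\subset\R^d$ be bounded and open, and let $E\subset\Omega$ be measurable, with $|E|>0$ and diameter $\eps\le1$. For $\alpha>0$ and $\omega\ge0$ we consider
\begin{equation}\label{NF}
\frac{\partial u}{\partial t}(t,x)=-\alpha u(t,x)+\int_\Omega J_\omega(x,y)S\bigl(u(t-\tau(x,y),y)\bigr)\,dy,
\end{equation}
where
\begin{gather*}
J_\omega(x,y)=\bigl(1+\omega1_E(x)1_E(y)\bigr)\hat J(|x-y|),\\
\tau(x,y)=\tau_0+|x-y|,\qquad S(u)=\frac1{1+e^{-\sigma u}}-\frac12 .
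\end{gather*}
Here $\tau_0\ge0$, $\sigma>0$, and $\hat J$ is real and Lipschitz continuous with $\hat J(0)=-b<0$. Thus we read the local change in \cite[Section 5.4]{PVG} as acting on the connections with both ends in $E$. The data used there are
\begin{equation}\label{data}
\Omega=(-1,1),\quad \alpha=\tau_0=1,\quad \hat J(s)=3e^{-s/2}-5.5e^{-s}.
\end{equation}
We put $\kappa=\omega|E|$ and $\gamma=\sigma/4$. Then $S(u)=\gamma(u+f(u))$, where $f(u)=-\sigma^2u^3/12+\cdots$ is odd and analytic near $0$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms, complexified when necessary. The mean of $v$ over $E$ is $\langle v\rangle_E$, and $Xv=\langle v\rangle_E1_E$. Constants $c,C>0$ and $O$-terms do not depend on $E$.

Let $K(z)$ be the integral operator on $L^2(\Omega)$ with kernel $\gamma\hat J(|x-y|)e^{-z\tau(x,y)}$. Define $K_E(z)=1_EK(z)1_E$ and
\[
Q(z)=\frac{K(z)}{z+\alpha},\qquad M_0(z)=I-Q(z),\qquad M(z,\kappa)=M_0(z)-\frac{\omega K_E(z)}{z+\alpha}.
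\]
The linearization of \eqref{NF} at $u=0$ has a solution $e^{zt}v(x)$ with $z\ne-\alpha$ exactly when $M(z,\kappa)v=0$. If $v\ne0$, we call $z$ an eigenvalue. The field is \emph{stable} if it has no eigenvalue with $\Re z\ge0$, and
\[
\omega_c=\inf\{\omega\ge0:\text{the field is not stable}\}.
\]
Throughout the article we assume:
\begin{center}
(H)\quad The field is stable for $\omega=0$.
\end{center}
This holds if $\gamma\sup_x\int_\Omega|\hat J(|x-y|)|\,dy<\alpha$. For \eqref{data} and $\sigma=4$ it is reported in \cite{PVG} on the basis of the computations in \cite{vG}, which we do not repeat.

\begin{prop}\label{p:red}
Let $\Re z\ge0$ and $G(z)=\gamma be^{-z\tau_0}/(z+\alpha)$. Uniformly in $z$, and as operators on both $L^2(\Omega)$ and $L^\infty(\Omega)$,
\begin{equation}\label{split}
M=N+\kappa GX,\qquad N=M_0+O(\kappa\eps),\qquad M_0^{-1}=O(1).
\end{equation}
Moreover,
\begin{equation}\label{smooth}
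\|M_0^{-1}-I\|_{L^1\to L^\infty}\le C/|z+\alpha|.
\end{equation}
If $\kappa\eps$ is sufficiently small, then $N^{-1}=O(1)$,
\begin{equation}\label{eigf}
\|N^{-1}1_E-1_E\|_{L^\infty}\le C(\kappa\eps+|E|),
\end{equation}
and $z$ is an eigenvalue if and only if
\[
F(z,\kappa):=1+\kappa G(z)\langle N^{-1}1_E\rangle_E=0.
\]
If $F\ne0$, then $M^{-1}=O(1+\kappa/|F|)$.
\end{prop}
\begin{proof}
The operator $Q(z)$ is compact and its kernel is bounded by $C/|z+\alpha|$. By (H) and the Fredholm alternative, $M_0^{-1}$ is uniformly bounded on $L^2$. The identity $M_0^{-1}=I+QM_0^{-1}$ gives the bound on $L^\infty$, and then $M_0^{-1}-I=M_0^{-1}Q$ gives \eqref{smooth}. Define $N$ by \eqref{split}. The kernel of $N-M_0$ vanishes outside $E\times E$, and on this set it equals
\[
-\frac{\kappa\gamma e^{-z\tau_0}}{|E|(z+\alpha)}\bigl(\hat J(s)e^{-zs}+b\bigr),\qquad s=|x-y|\le\eps .
\]
Since $|\hat J(s)e^{-zs}+b|\le C\eps(1+|z|)$, the kernel is $O(\kappa\eps/|E|)$. This proves \eqref{split}. A Neumann series and \eqref{smooth} give \eqref{eigf}. Finally, $X$ has rank one, so $M$ is invertible exactly when $F\neq0$, and then $M^{-1}=N^{-1}-\kappa GF^{-1}N^{-1}XN^{-1}$.
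\end{proof}

The same proof applies to complex $\kappa$, and to $z$ in a small fixed disc around any given point of the imaginary axis.

\section{The space-time finite element method}\label{s:method}
\subsection{The dGcG-FEM discretization}
Let $W\subset L^\infty(\Omega)$ be a real finite dimensional space, with $L^2$-projection $P$. In \cite{PVG} it consists of continuous piecewise tensor product polynomials of degree $r$. Fix $q\ge0$, and let $t_n=nk$ and $I_n=(t_{n-1},t_n]$. The discrete solution $u_h$ equals a given bounded history $u_0$ for $t\le0$. On each $I_n$ it is a polynomial of degree at most $q$ with values in $W$, and
\begin{multline}\label{scheme}
\int_{I_n}(\partial_tu_h+\alpha u_h,v)\,dt+\bigl(u_h(t_{n-1}^+)-u_h(t_{n-1}^-),v(t_{n-1}^+)\bigr)\\
=\int_{I_n}\Bigl(\int_\Omega J_\omega(\cdot,y)S\bigl(u_h(t-\tau(\cdot,y),y)\bigr)dy,\,v\Bigr)dt
\end{multline}
for all such polynomials $v$. As in the analysis of \cite{PVG}, the integrals are evaluated exactly.

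\subsection{When is the discrete rest state stable?}
Let $\cH=L^2(0,\infty;L^2(\Omega))$, with functions extended by zero to $t\le0$. Let $\Pi_k$ be the orthogonal projection onto piecewise polynomials of degree at most $q$ in time, and put $\Pi=P\Pi_k$ and $\cH_k=\Pi\cH$. On $\Pi_k\cH$ define the discrete derivative $D$ by
\[
(Du,v)=\sum_{n\ge1}\Bigl(\int_{I_n}(\partial_tu,v)\,dt+\bigl(u(t_{n-1}^+)-u(t_{n-1}^-),v(t_{n-1}^+)\bigr)\Bigr).
\]
We have $\|D\|\le C/k$. Also $\Re(Du,u)\ge0$, since this is half the sum of the squared jumps of $u$.

Let $\cK$ and $\cK_E$ be the delayed integral operators on $\cH$ with Laplace symbols $K(z)$ and $K_E(z)$. Then $\cK_\omega=\cK+\omega\cK_E$ has norm at most $C(1+\kappa)$. The linearization of \eqref{scheme}, with zero history and a source $g$, reads
\[
L_\omega u:=(D+\alpha)u-\Pi\cK_\omega u=\Pi g.
\]
We call the scheme \emph{stable} if $L_\omega$ is invertible on $\cH_k$, so that every square integrable source has a unique square integrable response. We put
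\[
\omega_h=\inf\{\omega\ge0:\text{the scheme is not stable}\}.
\]
Let $\cR$ be the operator with symbol $(z+\alpha)^{-1}$, and let $\cR_k=(D+\alpha)^{-1}\Pi$. Since $\cR_k$ maps into $\cH_k$, the scheme is stable exactly when $I-\cR_k\cK_\omega$ is invertible on $\cH$.

\begin{prop}\label{p:dg}
We have $\|\cR_k-\cR P\|\le Ck$. If the scheme is stable and $k(1+\kappa)$ is sufficiently small, then for every sufficiently small history the solution of \eqref{scheme} tends to zero uniformly as $t\to\infty$.
\end{prop}
\begin{proof}
Let $y=\cR Pg$, so that $\|\partial_ty\|\le\|g\|$. Let $\tilde y\in\cH_k$ be the interpolant of \cite[Chapter 12]{Th}. It agrees with $y$ at each $t_n^-$, and its error on $I_n$ is orthogonal to polynomials of degree below $q$. Then $\|y-\tilde y\|\le Ck\|\partial_ty\|$, and integration by parts gives $D\tilde y=\Pi\partial_ty$. Hence
\[
(D+\alpha)(\cR_kg-\tilde y)=\alpha\Pi(y-\tilde y).
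\]
The first claim follows from $\|(D+\alpha)^{-1}\|\le1/\alpha$.

Equation \eqref{scheme} can be written as $L_\omega u_h=\Pi\cK_\omega f(u_h)+g_0$, where $g_0\in\cH_k$ collects the terms containing $u_0$ and tends to zero with $\sup|u_0|$. For fixed $W$ and $k$, the maximum norm on a time slab is bounded by a constant times the $L^2$ norm on that slab. The contraction principle therefore gives a solution in $\cH_k$ when $u_0$ is small, and this solution tends to zero uniformly. It is the only solution of \eqref{scheme}. Indeed, on the first slab where the difference $e$ of two solutions is nonzero, we would have $\|e\|\le Ck\|De\|\le Ck(1+\kappa)\|e\|$.
\end{proof}

A \emph{refining sequence} is a sequence of triples $(E,W,k)$ along which $\eps\to0$, $k\to0$ and $P\to I$ strongly. We omit the index of the sequence. The operators $Q(z)$, $\Re z\ge0$, form a relatively compact set of compact operators, and $Q(z)^*=Q(\bar z)$. Also $\|1_EQ\|+\|Q1_E\|\le C|E|^{1/2}$. Thus, along a refining sequence,
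\begin{equation}\label{compact}
\sup_{\Re z\ge0}\bigl(\|(I-P)Q\|+\|XQ\|+\|QP1_E\|\bigr)\to0.
\end{equation}
In these operator norms $1_E$ denotes multiplication by the indicator function.

\section{Threshold analysis}\label{s:threshold}
In this section $\tau_0>0$. Define $\nu_*>0$ and $\kappa_*$ by
\begin{equation}\label{kstar}
\nu_*\tau_0+\arctan(\nu_*/\alpha)=\pi,\qquad \kappa_*=\frac{4\sqrt{\alpha^2+\nu_*^2}}{\sigma b}.
\end{equation}
We recall the classical description of the zeros of $1+\kappa G(z)$, see \cite{Ha}. Comparing arguments and moduli shows that imaginary zeros occur only for a discrete set of $\kappa>0$. The smallest such value is $\kappa_*$, with zeros $\pm i\nu_*$. Zeros with $\Re z\ge0$ are simple, stay bounded for bounded $\kappa$, and move with velocity
\[
\frac{dz}{d\kappa}=\frac1{\kappa\,(\tau_0+(z+\alpha)^{-1})},
\]
which has positive real part. So there is no such zero for $\kappa<\kappa_*$, the only ones for $\kappa=\kappa_*$ are $\pm i\nu_*$, and for every $\kappa>\kappa_*$ there is one with $\Re z>0$.

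\subsection{The exact threshold}
\begin{thm}\label{t:exact}
Assume $\tau_0>0$ and {\rm(H)}. There are $\eps_0,a_0>0$ such that the following holds for every $E$ with $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] $\omega_c|E|=\kappa_*+O(\eps)$. At $\omega_c$ a single pair of eigenvalues $\pm i\nu_c$, with $\nu_c=\nu_*+O(\eps)$, crosses the imaginary axis transversally.
\item[(ii)] For each $a\in(0,a_0]$ there are $\nu=\nu_c+O(a^2)$ and
\[
\omega=\omega_c\Bigl(1+\frac{\sigma^2a^2}{16}\bigl(1+O(\eps+a^2)\bigr)\Bigr)
\]
for which \eqref{NF} has a $2\pi/\nu$-periodic solution
\[
u(t,x)=a1_E(x)\cos\nu t+O(\eps a+a^3),
\]
with the remainder measured in the maximum norm.
\end{enumerate}
For each fixed $\kappa>\kappa_*$ there is an eigenvalue with $\Re z>0$ once $\eps$ is small enough.
\end{thm}
\begin{proof}
For bounded $\kappa$, Proposition \ref{p:red} and $|E|\le C\eps$ give
\begin{equation}\label{Fapprox}
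F(z,\kappa)=1+\kappa G(z)+O(\eps).
\end{equation}
This holds for $\Re z\ge0$ and in fixed complex neighborhoods of $(\pm i\nu_*,\kappa_*)$. By Cauchy's estimates it may be differentiated in smaller neighborhoods. The last assertion of the theorem follows from Rouch\'e's theorem.

Choose $\delta>0$ small. For $\kappa\le\kappa_*-\delta$ the function $1+\kappa G$ is bounded away from zero on $\Re z\ge0$, and hence so is $F$. For $|\kappa-\kappa_*|\le\delta$ the same is true outside two small discs around $\pm i\nu_*$. In each disc $F$ has exactly one zero. This zero and its derivative in $\kappa$ differ by $O(\eps)$ from those of $1+\kappa G$. This proves (i).

For (ii) we use a Lyapunov--Schmidt reduction. We seek $u(t)=U(\nu t)$ with
\[
U(s)=\sum_{n\text{ odd}}U_ne^{ins},\qquad U_{-n}=\overline{U_n},\qquad \sum_n\|U_n\|_{L^\infty}<\infty.
\]
The last sum is a submultiplicative norm. Hence $f$ maps balls of radius $O(a)$ into this space, with Lipschitz constant $O(a^2)$. With $M_n=M(in\nu,\kappa)$, equation \eqref{NF} becomes $M_nU_n=(I-M_n)f(U)_n$ for odd $n\ge1$. Let $N$ and $G$ be evaluated at $z=i\nu$. By \eqref{split} it suffices to solve
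\begin{equation}\label{LS1}
\begin{aligned}
U_1&=N^{-1}\bigl(\tfrac a21_E+(I-M_1)f(U)_1\bigr),\\
U_n&=M_n^{-1}(I-M_n)f(U)_n\qquad(n\ge3),
\end{aligned}
\end{equation}
together with
\begin{equation}\label{LS2}
\tfrac a2+\kappa G\langle U_1\rangle_E=0.
\end{equation}
Let $(\nu,\kappa)$ range over a small fixed neighborhood of $(\nu_*,\kappa_*)$. There $|\kappa G(in\nu)|\le1-c$ for $n\ge3$. By Proposition \ref{p:red}, these $M_n^{-1}$ are bounded on $L^\infty$, uniformly in $n$ and $E$. The contraction principle gives a solution $U=a1_E\cos s+O(\eps a+a^3)$ of \eqref{LS1}. It is continuous in $(\nu,\kappa)$ and continuously differentiable in $s$, because $I-M_n=O(1/n)$. We have
\[
f(U)_1=-\frac{\sigma^2a^3}{32}\bigl(1_E+O(\eps+a^2)\bigr),\qquad (I-M_1)1_E=-\kappa G1_E+O(\eps).
\]
Therefore \eqref{LS2} takes the form
\begin{equation}\label{bif}
F(i\nu,\kappa)=-\frac{\sigma^2a^2}{16}\bigl((\kappa G)^2+O(\eps+a^2)\bigr),
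\end{equation}
with a right hand side that is continuous in $(\nu,\kappa)$.

Put $\kappa_c=\omega_c|E|$. At $(\nu_c,\kappa_c)$ we have $F=0$ and $\kappa G=-1+O(\eps)$, and by \eqref{Fapprox}
\[
\partial_\nu F=i\bigl(\tau_0+(\alpha+i\nu_*)^{-1}\bigr)+O(\eps),\qquad \partial_\kappa F=-1/\kappa_c+O(\eps).
\]
These two numbers are linearly independent over $\R$. So $(\nu,\kappa)\mapsto F(i\nu,\kappa)$ has a local inverse on a disc around $0$ whose radius does not depend on $E$. After applying this inverse to \eqref{bif}, Brouwer's theorem gives a solution within $O(a^2)$ of $(\nu_c,\kappa_c)$. Linearizing $F$ at this point gives the formula for $\omega$.
\end{proof}

\subsection{The discrete threshold}
The discrete threshold depends, to leading order, on the trial space only through the number
\[
\theta=\frac{\|P1_E\|^2}{|E|}=1-\frac{\operatorname{dist}(1_E,W)^2}{|E|}\in[0,1].
\]

\begin{thm}\label{t:discrete}
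Assume $\tau_0>0$ and {\rm(H)}. Along every refining sequence,
\[
\frac{\omega_c}{\omega_h}-\theta\to0,
\]
where $\omega_c/\infty=0$.
\end{thm}
\begin{proof}
It suffices to consider subsequences on which $\theta\to\bar\theta$, and to prove that $\omega_h|E|\to\kappa_*/\bar\theta\in(0,\infty]$. Let $\kappa$ be bounded. By Proposition \ref{p:dg}, the operator $A_k=I-\cR_k\cK_\omega$ differs by $O(k)$ from $A=I-\cR P\cK_\omega$. By \eqref{split} and \eqref{compact}, the symbol of $A$ is
\begin{equation}\label{factor}
\hat A(z)=I-PQ+\kappa GPX+O(\eps)=(I+\kappa GPX)M_0+o(1),
\end{equation}
uniformly for $\Re z\ge0$. Since $XPX=\theta X$,
\begin{equation}\label{inverse}
(I+\kappa GPX)^{-1}=I-\frac{\kappa G}{1+\theta\kappa G}\,PX.
\end{equation}

Fix $\bar\kappa$ with $\bar\theta\bar\kappa<\kappa_*$. Far enough along the sequence, $|1+\theta\kappa G|\ge c$ for all $\kappa\le\bar\kappa$ and $\Re z\ge0$. Thus $\hat A^{-1}$ is holomorphic and uniformly bounded in the half-plane. By the Paley--Wiener theorem $A^{-1}$ is uniformly bounded on $\cH$, and so $A_k^{-1}$ exists and is uniformly bounded. Hence $\liminf\omega_h|E|\ge\kappa_*/\bar\theta$.

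Now let $\bar\theta>0$. Take $\kappa'$ slightly larger than $\kappa_*$, so that $1+\kappa'G$ has no imaginary zero and has a zero $z_0$ with $\Re z_0>0$. Set $\kappa=\kappa'/\theta$. By \eqref{factor} and \eqref{inverse}, $\hat A^{-1}$ is uniformly bounded on the imaginary axis. Plancherel's theorem then gives $\|A_kv\|\ge c\|v\|$ far enough along the sequence. If $A_k$ were invertible, its adjoint would satisfy the same bound. However, for $w=e^{-\bar z_0t}1_E$ we have $A^*w=e^{-\bar z_0t}\hat A(z_0)^*1_E$, and
\[
(I+\kappa G(z_0)PX)^*1_E=\bigl(1+\kappa'\overline{G(z_0)}\bigr)1_E=0.
\]
So \eqref{factor} gives $\|A_k^*w\|=o(1)\|w\|$. The scheme is therefore eventually not stable at this $\kappa$, and $\limsup\omega_h|E|\le\kappa'/\bar\theta$. Let $\kappa'\to\kappa_*$.
\end{proof}

\section{Lower bounds for the error}\label{s:lower}
In this section $\Omega$ is a cube.

\subsection{Continuous finite elements}
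For integers $r,m\ge1$ define
\[
\theta_{r,m}=1-\frac{1-\lambda^m}{m(r+1)\sqrt{r(r+2)}},\qquad \lambda=(-1)^r\bigl(r+1-\sqrt{r(r+2)}\bigr).
\]
Let $\mathcal W$ be the space of continuous functions in $L^2(\R)$ that are polynomials of degree at most $r$ between consecutive integers.

\begin{prop}\label{p:line}
In $L^2(\R)$ we have $\operatorname{dist}(1_{(0,m)},\mathcal W)^2=m(1-\theta_{r,m})$.
\end{prop}
\begin{proof}
Put $p=r+1$. An expansion in Legendre polynomials shows that the reproducing kernel of the polynomials of degree at most $r$ in $L^2(0,1)$ equals $p^2$ at $(0,0)$ and $(1,1)$, and $(-1)^rp$ at $(0,1)$. In the space of discontinuous piecewise polynomials, let $\psi_l$ represent the jump at $l\in\mathbb Z$. Then $\mathcal W$ is the orthogonal complement of the $\psi_l$. Their Gram matrix $\Gamma$ is tridiagonal, with diagonal entries $2p^2$ and off-diagonal entries $-(-1)^rp$, and is invertible on $\ell^2(\mathbb Z)$. The vector of jumps of $1_{(0,m)}$ is $j=e_0-e_m$. The squared distance is therefore
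\[
j^T\Gamma^{-1}j=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2-2\cos mt}{2p^2-2(-1)^rp\cos t}\,dt=\frac{1-\lambda^m}{p\sqrt{p^2-1}},
\]
because $(p-(-1)^r\cos t)^{-1}=(p^2-1)^{-1/2}\sum_l\lambda^{|l|}e^{ilt}$.
\end{proof}

We can now state the main result on the dGcG-FEM.

\begin{thm}\label{t:mesh}
Assume $\tau_0>0$ and {\rm(H)}. Let $W$ consist of the continuous elements of degree $r\ge1$ on tensor product meshes of maximal diameter $h\to0$, and let $k\to0$.
\begin{enumerate}
\item[(i)] For any such sequence of meshes, one element $E$ can be chosen in each mesh so that
\[
\liminf\frac{\omega_h}{\omega_c}\ge\theta_{r,1}^{-d}>1.
\]
\item[(ii)] If the meshes are uniform and $E$ is a cube of $m^d$ elements, with $m$ fixed, then $\limsup\omega_h/\omega_c\le\theta_{r,m}^{-d}$. If also $\operatorname{dist}(E,\partial\Omega)/h\to\infty$, then
\[
\frac{\omega_h}{\omega_c}\to\theta_{r,m}^{-d}.
\]
\end{enumerate}
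\end{thm}
\begin{proof}
By Theorem \ref{t:discrete} we only need to estimate $\theta$. Both $P$ and $1_E$ are tensor products, so $\theta$ is a product of one-dimensional factors and we may take $d=1$.

For (ii), rescale so that the nodes are integers and $E=(0,m)$. Restricting the best approximation from $\mathcal W$ to the rescaled domain shows that $\theta\ge\theta_{r,m}$. If $\operatorname{dist}(E,\partial\Omega)/h\to\infty$, the rescaled domains exhaust $\R$. The functions $P1_E$ are bounded in $L^2$, so every subsequence has a further subsequence that converges on each cell to an element of $\mathcal W$. Fatou's lemma and Proposition \ref{p:line} give $\limsup\theta\le\theta_{r,m}$.

For (i), let $w(E')$ be the distance from the midpoint of an element $E'$ to $\partial\Omega$. Choose the element $E$ that minimizes $|E|/w(E)$. Comparison with an element at the center of $\Omega$ shows that $|E|/w(E)\to0$. Number the elements consecutively as $E_i$, with $E_0=E$, and put $\rho_i=|E_i|/|E|$. Transfer $P1_E$ affinely from each $E_i$ to $(i,i+1)$, and call the resulting continuous function $v$. Then
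\begin{equation}\label{weighted}
1-\theta=\sum_i\rho_i\|v-1_{(0,1)}\|_{L^2(i,i+1)}^2\le1.
\end{equation}

Start from any subsequence. We extract limits $\bar\rho_i\in[0,\infty]$ of $\rho_i$ for $i=1,2,\dots$, and stop at the first infinite one. Suppose that $\bar\rho_0,\dots,\bar\rho_{i-1}$ are finite. The corresponding elements have total length $O(|E|)=o(w(E))$, so $E_i$ exists. If $\bar\rho_i$ is finite too, then $w(E_i)/w(E)\to1$. By the choice of $E$ we have $\rho_i\ge w(E_i)/w(E)$, and hence $\bar\rho_i\ge1$. We proceed in the same way for negative $i$.

By \eqref{weighted} and a diagonal argument, a subsequence of the functions $v$ converges on all the cells just considered. The limit vanishes on a cell with $\bar\rho_i=\infty$. Extending it by zero beyond such cells gives a continuous function $\bar v$. Fatou's lemma shows that $\bar v\in\mathcal W$ and
\[
\liminf(1-\theta)\ge\|\bar v-1_{(0,1)}\|_{L^2(\R)}^2\ge1-\theta_{r,1}.\qedhere
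\]
\end{proof}

Uniform meshes are thus asymptotically optimal for the worst element. The optimal factors $\theta_{r,1}^{-d}$ do not depend on $q$, on the ratio $k/h$ or on the parameters of the model. Rounded to two decimals, they are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $d=1$ & $d=2$ & $d=3$\\ \hline
$r=1$ & 1.58 & 2.49 & 3.92\\
$r=2$ & 1.11 & 1.23 & 1.36\\
$r=3$ & 1.08 & 1.16 & 1.25
\end{tabular}
\end{center}
Since $1-\theta_{r,m}$ has exact order $1/m$, subdividing the inhomogeneity reduces the limiting error only at first order, for every fixed degree.

For the data \eqref{data}, and any $\sigma$ for which (H) holds, the exact Hopf curve and the stability boundary computed with linear elements satisfy
\[
\sigma\omega_c|E|\to3.618\ldots,\qquad \sigma\omega_h|E|\to5.708\ldots
\]
when $E$ is an element of a uniform mesh away from the boundary. Fix $\sigma\omega|E|$ strictly between these numbers and take $h$ and $k$ small. Then the rest state of \eqref{NF} has an exponentially growing mode, whereas by Proposition \ref{p:dg} all sufficiently small histories give numerical solutions that decay to zero.

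\subsection{Arbitrary trial spaces}
Theorem \ref{t:discrete} also shows how to remove the error: if $1_E\in W$, then $\omega_h/\omega_c\to1$. This requires a space fitted to $E$. The next result gives the best that is possible otherwise. Its proof uses an averaging argument from the theory of widths \cite{Is}. Put
\[
\Phi(\xi)=\prod_{i=1}^d\Bigl(\frac{\sin\pi\xi_i}{\pi\xi_i}\Bigr)^2,\qquad \Theta_d(\mu)=\int_{\{\Phi>\eta\}}\Phi\,d\xi,
\]
where $\eta\in(0,1)$ is chosen so that $|\{\Phi>\eta\}|=\mu$. This is possible for every $\mu>0$, because $\Phi$ tends to zero at infinity and its level sets have measure zero. Since $\int\Phi=1$, we have $\Theta_d(\mu)<1$.

\begin{thm}\label{t:any}
Assume $\tau_0>0$ and {\rm(H)}, and let $\Omega=(0,\ell)^d$. Let $W$ be any spaces with $P\to I$ strongly, and let $k\to0$, $\delta\to0$ and $\delta^d\dim W\to\mu\in(0,\infty)$. Then there are translates $E\subset\Omega$ of $(0,\delta\ell)^d$ for which
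\[
\liminf\omega_h/\omega_c\ge1/\Theta_d(\mu).
\]
For suitable such spaces, $\omega_h/\omega_c\to1/\Theta_d(\mu)$ for every choice of translates.
\end{thm}
\begin{proof}
Regard $\Omega$ as a torus, with orthonormal Fourier basis $\varphi_j$, $j\in\mathbb Z^d$. Every translate satisfies $|(1_E,\varphi_j)|^2/|E|=\delta^d\Phi(\delta j)$. When $\theta$ is averaged over all translates on the torus, the cross terms cancel, and the average is $\sum_j\delta^d\Phi(\delta j)\|P\varphi_j\|^2$. Since $\|P\varphi_j\|\le1$ and $\sum_j\|P\varphi_j\|^2=\dim W$, this is at most
\[
\eta\delta^d\dim W+\sum_j\delta^d(\Phi(\delta j)-\eta)_+\;\longrightarrow\;\eta\mu+\int(\Phi-\eta)_+\,d\xi=\Theta_d(\mu).
\]
The translates that cross $\partial\Omega$ make up a fraction $O(\delta)$. So some translate inside $\Omega$ has $\theta\le\Theta_d(\mu)+o(1)$. Conversely, let $W$ consist of the real functions spanned by the $\varphi_j$ with $\Phi(\delta j)>\eta$. Then $P\to I$ and $\delta^d\dim W\to\mu$, while $\theta$ is the same for all translates and tends to $\Theta_d(\mu)$. Now apply Theorem \ref{t:discrete}.
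\end{proof}

For example, $\Theta_1(1)=\int_{-1/2}^{1/2}\Phi\,d\xi=0.773\ldots$. With one unknown per length of the inhomogeneity, every such sequence of spaces on an interval asymptotically overestimates the threshold by more than $29\%$ at some position.

\section{Pure transmission delays}\label{s:pure}
The constant $\kappa_*$ tends to infinity as $\tau_0\to0$. We now determine what replaces it when $\tau(x,y)=|x-y|$.

\subsection{The role of the dimension}
We first produce unstable eigenvalues. The operators are not normal, so approximate eigenfunctions would not suffice. We use a limit of logarithms of determinants, an idea from the theory of Toeplitz operators \cite{Kac}, \cite{Hi}.

The regularized determinant $\det_2(I+T)$ of a Hilbert--Schmidt operator has the following properties \cite[Chapter 9]{Si}. It is holomorphic in $T$, it vanishes exactly when $I+T$ is not invertible, and its modulus is at most $\exp(\|T\|_{HS}^2/2)$. For $\|T\|<1$ it has the logarithm $-\sum_{n\ge2}\tr((-T)^n)/n$.

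\begin{prop}\label{p:unstable}
Let $\tau_0=0$ and $d\ge2$, and let $E$ be cubes with $\omega\eps^{d+1}\to\infty$. Put $c_d=\int_{\R^d}e^{-|x|}dx$ and $R=(c_d\gamma b\omega)^{1/(d+1)}$. Then there are eigenvalues $z$ with $z/R\to\zeta_*:=e^{i\pi/(d+1)}$.
\end{prop}
\begin{proof}
Both $R$ and $V=R^d|E|$ tend to infinity. Put $T(\zeta)=M(R\zeta,\kappa)-I$ and dilate space by the factor $R$. Let $T_0(\zeta)$ be the compression to the dilated cube $RE$ of convolution with $t_\zeta(x)=e^{-\zeta|x|}/(c_d\zeta)$. The Fourier transform of this kernel is
\[
\hat t_\zeta(\xi)=(\zeta^2+|\xi|^2)^{-(d+1)/2}.
\]
The following bounds hold locally uniformly in $\Re\zeta>0$. The difference $T-T_0$ is the sum of $-Q(R\zeta)$, whose Hilbert--Schmidt norm is $O(1/R)$, and an operator on $RE$ with kernel bounded by $CR^{-1}(1+|x-y|)e^{-|x-y|\Re\zeta}$. Hence
\begin{equation}\label{HS}
\|T-T_0\|\to0,\qquad\|T-T_0\|_{HS}=o(V^{1/2}),\qquad\|T\|_{HS}=O(V^{1/2}).
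\end{equation}
For $n\ge2$, write $\tr T_0^n$ as an integral over $(RE)^n$ and use the differences of the variables as new variables. For fixed differences, the remaining variable ranges over a set of measure $V(1-o(1))$. Dominated convergence and \eqref{HS} give
\[
V^{-1}\tr T^n\to(2\pi)^{-d}\int\hat t_\zeta^{\,n}\,d\xi=\beta_n\zeta^{d-n(d+1)},
\]
where $\beta_n=(2\pi)^{-d}\int(1+|\xi|^2)^{-n(d+1)/2}d\xi$. Near $\zeta=2$ we eventually have $\|T\|\le1/2$, and $|\tr T^n|\le\|T\|^{n-2}\|T\|_{HS}^2$. So on a disc around $2$,
\begin{equation}\label{logdet}
V^{-1}\log\det\nolimits_2(I+T(\zeta))\to-\zeta^d\,\Psi(-\zeta^{-d-1}),\qquad\Psi(w)=\sum_{n\ge2}\frac{\beta_n}{n}w^n.
\end{equation}
We have $\beta_n>0$ and $\beta_n^{1/n}\to1$. By Pringsheim's theorem, $w=1$ is a singular point of $\Psi$.

Let $\Sigma=\{\zeta\neq0:|\arg\zeta|<\pi/(d+1)\}$. For $\zeta\in\Sigma$ the values of $\hat t_\zeta$ lie in the sector between the arguments $0$ and $-(d+1)\arg\zeta$. This sector is convex and does not contain $-1$, and it contains the numerical range of $T_0$. By \eqref{HS}, $I+T$ is eventually invertible on each compact subset of $\Sigma$.

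Since $d\ge2$, we have $\Re\zeta_*>0$. Suppose that, along a subsequence, $I+T$ is also invertible on a small fixed disc $B$ around $\zeta_*$. The set $\Sigma\cup B$ is star-shaped. The left hand side of \eqref{logdet} therefore eventually extends holomorphically to any given compact part of it. Its real part is locally bounded above, by \eqref{HS}. Apply the theorems of Vitali and Hurwitz to its exponential. They show that the limit in \eqref{logdet} extends holomorphically to $\Sigma\cup B$. By the identity theorem, the extension is still given by the series where $|\zeta|>1$. But $\zeta\mapsto-\zeta^{-d-1}$ maps a neighborhood of $\zeta_*$ conformally onto a neighborhood of $1$, so $\Psi$ would be regular at $1$. This contradiction proves the proposition.
\end{proof}

\begin{thm}\label{t:pure}
Assume $\tau_0=0$ and {\rm(H)}. The following holds for all sufficiently small $\eps$.
\begin{enumerate}
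\item[(i)] If $d\ge2$ and $E$ is a cube, then $c\,\eps^{-d-1}\le\omega_c\le C\eps^{-d-1}$. For every $\omega\ge C\eps^{-d-1}$ there is a nonreal eigenvalue with $\Re z>0$.
\item[(ii)] If $d=1$ and $-\hat J$ is convex and nonincreasing on some interval $[0,s_0]$, $s_0>0$, then $\omega_c=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bound and the last statement in (i) follow from Proposition \ref{p:unstable}. For the lower bound, let $\kappa\eps$ and $|E|$ be small and let $\Re z\ge0$. By \eqref{eigf}, $F=1+\kappa G(1+\rho)$ with $|\rho|\le1/2$. Here $G=\gamma b/(z+\alpha)$, so $|\arg(G(1+\rho))|\le\pi/2+\pi/6$ and $F\ne0$. Thus $\omega_c\ge c/(\eps|E|)$.

For (ii), decrease $s_0$ so that $\hat J(s_0)<0$, and let $\eps\le s_0$. By P\'olya's criterion \cite[Chapter XV]{Fe}, a continuous even function that is nonnegative, nonincreasing and convex on $[0,\infty)$ is positive definite. This applies to $-\hat J(\min\{|x|,s_0\})$. For $z=a+i\nu$ with $a\ge0$, the Hermitian part of $-K_E(z)$ has the kernel
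\[
-\gamma\hat J(|x-y|)\;e^{-a|x-y|}\;\cos\nu(x-y)
\]
on $E\times E$. This is a product of three positive semidefinite kernels, and hence $\Re(v,K_Ev)\le0$.

Suppose that $Mv=0$ with $v\ne0$, and put $g=\omega K_Ev$. Then $v=M_0^{-1}g/(z+\alpha)$, so $g\neq0$. Since $g$ is supported in $E$, \eqref{smooth} gives
\[
0\ge\Re(v,g)\ge\frac{\alpha-C|E|}{|z+\alpha|^2}\|g\|^2.
\]
This is impossible when $C|E|<\alpha$.
\end{proof}

The kernel in \eqref{data} satisfies the hypothesis of (ii), since $\hat J'(0)=4$ and $\hat J''(0)=-4.75$. For small elements in a stable field, the instability found in \cite{PVG} thus requires the constant part of the delay.

\subsection{A necessary restriction on the time step}
We next consider delays within $E$ that are much shorter than the time step. This is the implicit Case 2 of \cite[Section 3.2]{PVG}.

\begin{thm}\label{t:step}
Assume $\tau_0=0$, {\rm(H)}, $\hat J\in C^2$ and $b_1:=\hat J'(0)\ge0$. Along every refining sequence with $\inf\theta>0$ and $\eps/k\to0$, we have $\omega_h\eps|E|\to\infty$. In particular, $\omega_h/\omega_c\to\infty$ if $d\ge2$ and the sets $E$ are cubes.
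\end{thm}
\begin{proof}
Fix $C_0$. We show that eventually $\|u\|\le C\|L_\omega u\|$ for all $u\in\cH_k$ and all $\omega$ with $\kappa\eps\le C_0$. The proof of Theorem \ref{t:discrete} with $\kappa=0$ does not use $\tau_0>0$, and it shows that $L_0^{-1}$ is uniformly bounded. The method of continuity then gives stability for all these $\omega$, which proves the first assertion. The second follows from Theorem \ref{t:pure}.

For piecewise polynomials $u$ and $0\le s\le k$ we have
\begin{equation}\label{shift}
\|\Pi_ku(\cdot-s)-u+sDu\|\le Cs^2k^{-1}\|Du\|.
\end{equation}
To see this, scale to $k=1$. On $I_n$ the function on the left is a polynomial in $s$, and by the definition of $D$ its constant and linear terms vanish. Its other coefficients are linear in $u$ and vanish if $u$ is constant on $I_{n-1}\cup I_n$. This is the case whenever $Du=0$ there. By finite dimensionality, the coefficients are bounded by $C\|Du\|_{L^2(I_{n-1}\cup I_n)}$. Summing the squares over $n$ gives \eqref{shift}.

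There is a constant $C_d$ such that $|x|$ is $C_d$ times the mean of $|x\cdot n|$ over unit vectors $n$. Each kernel $(\eps-|(x-y)\cdot n|)_+$ is positive semidefinite. So the operator $Z$ with kernel $\gamma\omega(C_d\eps-|x-y|)$ on $E\times E$ satisfies $0\le Z\le C$. Put
\[
g=\omega\Pi_k\cK_Eu,\qquad\|u\|_*=\kappa\|Xu\|+\|Du\|+\|u\|.
\]
We insert $\hat J(s)=-b+b_1s+O(s^2)$ and \eqref{shift}, with $s=|x-y|$, into the definition of $g$. This gives
\[
g=-\gamma b\kappa Xu-Z(b_1+bD)u+e,
\]
where $e$ is the sum of $\gamma C_d\eps\kappa(b_1+bD)Xu$ and a term of norm at most $C\kappa\eps^2k^{-1}(\|Du\|+\|u\|)$. Since $\|D\|\le C/k$, we have $\|e\|\le C(\eps/k)\|u\|_*$. In particular $\|g\|\le C\|u\|_*$.

On $W$ define the self-adjoint operators
\[
B_1=I+bPZP,\qquad B_0=\alpha+b_1PZP+\gamma b\kappa PXP.
\]
They satisfy $I\le B_1\le C$ and $B_0\ge\alpha$, and
\[
B_1Du+B_0u=L_\omega u+\Pi\cK u+Pe.
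\]
Because $\Re(Du,B_0u)=\Re(DB_0^{1/2}u,B_0^{1/2}u)\ge0$, we have
\[
\|B_1^{1/2}Du\|^2+\|B_1^{-1/2}B_0u\|^2\le\|B_1^{-1/2}(B_1Du+B_0u)\|^2.
\]
Moreover, $\alpha\|u\|\le\|B_0u\|$ and $\kappa\|Xu\|=\theta^{-1/2}\kappa\|PXu\|\le C\|B_0u\|$. After absorbing $e$ we obtain
\begin{equation}\label{apriori}
\|u\|_*\le C\bigl(\|L_\omega u\|+\|\cK u\|\bigr).
\end{equation}
Finally, $u=L_0^{-1}(L_\omega u+\Pi g)$ and $L_0^{-1}\Pi=\cR_k+L_0^{-1}\Pi\cK\cR_k$. Since $g$ is supported in $E$, Proposition \ref{p:dg} and \eqref{compact} give $\|\cK\cR_kg\|=o(1)\|g\|$. Hence $\|\cK u\|\le C\|L_\omega u\|+o(1)\|u\|_*$. Together with \eqref{apriori}, this gives the required estimate.
\end{proof}

\section{Concluding remarks}
For small inhomogeneities in a stable field with a locally inhibitory kernel and $\tau_0>0$, we have found the Hopf curve in the parameters $(\sigma,\omega)$ to leading order, together with the direction of the bifurcation. Continuous elements of fixed degree misplace this curve by an explicit factor, and no refining sequence of tensor product meshes reduces the factor on all of its elements. The error disappears in the limit if $1_E$ belongs to the trial space. For an inhomogeneity on one element, this is achieved by taking the basis functions discontinuous in space as well as in time.

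Our thresholds concern the linear stability of the rest state. We have not excluded attractors of large amplitude below them, and we have not proved stability of the bifurcating periodic solutions. The results are asymptotic and assume exact integration, so they do not quantify the error of the particular simulation in \cite{PVG}. For pure transmission delays in dimension $d\ge2$, it remains open whether $\eps^{d+1}\omega_c$ has a limit.

\end{document}
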